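# GR-SNIS: Optimal Bias Reduction for Self-Normalized and Sequential Importance Sampling from a Single Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BR-SNIS estimator of Cardoso et al. lowers the bias of self-normalized importance sampling (SNIS) by discarding a burn-in period. Its guarantees therefore trade bias against variance, and they require independent proposals. We remove both restrictions. Our estimator, genealogically reweighted SNIS (GR-SNIS), changes only the final weights of one run of sequential importance sampling with $M$ particles and $n$ resampling steps. The case $n=0$ is SNIS. The new weights are nonnegative, sum to one and need no tuning. If $\omega$ bounds the normalized weight functions, the bias is at most $C\exp(-cM/((n+1)\omega))$, while the asymptotic variance is exactly that of the uncorrected estimator. We show that no post-processing of the run with bounded second moment has an exponent of better order. For strongly mixing filters, a lagged version has bias $O(\mathrm e^{-c\sqrt M})$ uniformly in time.

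## 1 Introduction

**Background and previous work:** Consider a target $\pi(\mathrm dx)\propto w(x)\lambda(\mathrm dx)$ and $M$ independent draws from the proposal $\lambda$. SNIS estimates $\pi(f)$ by averaging $f$ with weights proportional to $w$, which causes a bias of order $1/M$ [2].

Cardoso, Samsonov, Thin, Moulines and Olsson [1] feed the same draws to $k$ iterations of a resampling chain with $N$ candidates, so that $M=(N-1)k$. They discard the first $k_0$ iterations. Let $\upsilon=1-k_0/k$, $\omega=\|w\|_\infty/\lambda(w)$ and $\kappa=\lambda(w^2)/\lambda(w)^2$. For $\|f\|_\infty\le1$, their main result [1, Theorem 4] bounds the bias, the mean-squared error (MSE) and the error at confidence $1-\delta$ by

$$
\frac{\zeta\,4^{-k_0/t_{\rm mix}}}{\upsilon M},\qquad \frac{4\kappa}{\upsilon M}+\frac{\zeta'}{\upsilon M\sqrt{N-1}},\qquad 664\,\omega\sqrt{\frac{\log(4/\delta)}{\upsilon M}}. \tag{1}
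$$

Here $t_{\rm mix}$ bounds the mixing time, and $\zeta,\zeta'$ depend on $\omega,\kappa,N$. Only the discarded draws contribute to the exponential factor, and only the retained draws contribute to the other two bounds.

More is now known for independent proposals. The uniform race of Shin, Pang and Jun [3] selects one draw whose law is within $(1-1/\omega)^M$ of $\pi$ in total variation, which is optimal among selection rules. Deligiannidis et al. [4] obtain unbiased estimators that are asymptotically as efficient as SNIS, at a random cost.

For a target with many coordinates, however, $\omega$ is typically exponential in their number. One then samples the coordinates in turn and resamples between steps, which gives the particle filter. After $n$ steps its bias is $O(n/M)$ under mixing conditions [5, 6]. Its particles are dependent, so the results above do not cover it. The sequential case is raised in [1, Section 2.3], and efficient bias removal for it is left open in [4, Remark 1.1]. The methods we know that achieve exponentially small bias in this setting pass through the model repeatedly [7, 8, 9, 10].

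**This paper:** We show that one ordinary run already contains the information needed for exponentially small bias. Group the final particles into families according to their ancestor at time zero. The families are dependent, but the expectation of a product over distinct families factorizes up to a constant that does not depend on the model. This gives a one-parameter collection of weighted sums whose expectations are exactly proportional to $\pi(f)$ (Theorem 2). We choose the parameter from a quantile of the family masses. The resulting weights form a probability vector close to the usual one (Theorem 1), and the data-dependent choice causes only an exponentially small bias.

Our contributions are the following.

- We prove bias, MSE and high-probability bounds without burn-in, for any number of resampling steps (Theorem 3). For $n=0$ they improve all three bounds in (1) (Corollary 4).
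- We prove that the bias exponent has the optimal order jointly in $M$, $n$ and $\omega$, even when signed weights are allowed (Theorem 5).
- We reduce the time-uniform bias of a strongly mixing particle filter from $O(1/M)$ to $O(\mathrm e^{-c\sqrt M})$ without changing its asymptotic variance (Theorem 6).

## 2 Main results

### 2.1 Statements

Let $(\xi_t)$ be a Markov chain with initial law $\lambda_0$ and kernels $\lambda_t$, $t\ge1$, and let the $w_t$ be bounded positive functions. Set $Z_{-1}=1$ and

$$
Z_t=\mathbb E\prod_{s=0}^t w_s(\xi_s),\qquad \pi(f)=Z_n^{-1}\,\mathbb E\Big[f(\xi_n)\prod_{s=0}^n w_s(\xi_s)\Big].
$$

The state space may depend on $t$. In particular, the state may record the whole past, so path functionals are included.

We use the standard particle filter. Write $[M]=\{1,\dots,M\}$ and draw $X_0^i$, $i\in[M]$, independently from $\lambda_0$. At time $t\ge1$, each particle independently picks a parent $a\in[M]$ with probability proportional to $w_{t-1}(X_{t-1}^a)$ and is drawn from $\lambda_t(X_{t-1}^a,\cdot)$. The usual estimator is

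$$
\Pi f=\sum_{i}W^if(X_n^i),\qquad W^i=w_n(X_n^i)\Big/\sum_k w_n(X_n^k).
$$

For $n=0$ this is SNIS.

Let $E_t^i$ be the index of the time-zero ancestor of $X_t^i$, and let $E^i=E_n^i$. Family $j$ has mass $p_j=\sum_{i:E^i=j}W^i$. Add the masses in decreasing order, and let $1/\tau$ be the mass at which the running total first exceeds $1/5$. Equivalently,

$$
u\le\tau\iff\sum_j p_j\mathbf 1\{up_j>1\}\le 1/5 . \tag{2}
$$

The GR-SNIS estimator is

$$
\widetilde\Pi f=\sum_i\rho_{E^i}W^if(X_n^i),\qquad \rho_j=\int_0^\tau P_j(u)\,\mathrm du,\qquad P_j(u)=\prod_{k\ne j}(1-up_k). \tag{3}
$$

Our first result holds for every realization of the run. Put $v=\sum_jp_j^2$.

**Theorem 1.**

(i) $\rho_j\ge0$ for all $j$, and $\sum_j\rho_jp_j=1$.

(ii) $|P_j(u)|\le \mathrm e^{1-0.74u}$ for all $j$ and $u\in[0,\tau]$.

(iii) For $a\in\mathbb R$, let $F_j=\sum_{i:E^i=j}W^i(f(X_n^i)-a)$. Then
$$|\widetilde\Pi f-\Pi f|\le5\sum_jp_j|F_j|+5v\,|\Pi f-a| .$$
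In particular, $|\widetilde\Pi f-\Pi f|\le10v\|f\|_\infty$.

The next identity explains the form of (3). Let
$$L=Z_n^{-1}\prod_{t=0}^n\Big(M^{-1}\sum_iw_t(X_t^i)\Big),\qquad \theta_q=M(M-1)\cdots(M-q+1)/M^q .$$

**Theorem 2.** For every bounded $f$ and $s\ge0$,
$$
\mathbb E\Big[\sum_iW^if(X_n^i)\int_0^{sL}P_{E^i}(u)\,\mathrm du\Big]=\pi(f)\sum_{q=1}^M\frac{(-1)^{q-1}s^q}{q!}\,\theta_q^{\,n+1}.
$$

The limit $sL$ involves the unknown $Z_n$, and (3) replaces it by $\tau$. To control this replacement, define for $s\le t$

$$
Q_{s,t}f(x)=\frac{Z_{s-1}}{Z_t}\,\mathbb E\Big[f(\xi_t)\prod_{r=s}^tw_r(\xi_r)\,\Big|\,\xi_s=x\Big].
$$

**A1.** There is $\omega<\infty$ such that $\|Q_{s,t}1\|_\infty\le\omega$ for all $0\le s\le t\le n$.

Necessarily $\omega\ge1$. For $n=0$ this is the assumption of [1]. For general $n$ it is the usual type of condition for particle Gibbs samplers [7]. All our bounds depend on

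$$
K=\frac{M}{(n+1)\,\omega}.
$$

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

**Theorem 3.** There are absolute constants $c,C>0$ such that, under A1, the following hold for all $n\ge0$, $M\ge1$ and $\|f\|_\infty\le1$.

(i) $|\mathbb E[\widetilde\Pi f]-\pi(f)|\le C\mathrm e^{-cK}$.

(ii) $\|\widetilde\Pi f-\Pi f\|_2\le C/K$. Hence the root-mean-squared errors of $\widetilde\Pi f$ and $\Pi f$ differ by at most $C/K$.

(iii) For $\delta\in(0,1)$, with probability at least $1-\delta$,
$$|\widetilde\Pi f-\Pi f|\le \frac{C\log(2/\delta)}K\quad\text{and}\quad|\widetilde\Pi f-\pi(f)|\le C\sqrt{\frac{\log(2/\delta)}K}.$$

For a fixed model, (ii) gives $\sqrt M(\widetilde\Pi f-\Pi f)\to0$ in $L^2$. The two estimators thus have the same central limit theorem and the same first-order MSE.

We have not optimized the constants, and the proof gives only $c\approx2\cdot10^{-5}$. They are much better in the setting of [1].

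**Corollary 4.** Let $n=0$, $\lambda=\lambda_0$, $w=w_0$ and $\sigma^2=\lambda(w^2(f-\pi(f))^2)/\lambda(w)^2$. Under A1, for $\|f\|_\infty\le1$:

(i) $|\mathbb E[\widetilde\Pi f]-\pi(f)|\le8(1-0.52/\omega)^M$.

(ii) $\|\widetilde\Pi f-\pi(f)\|_2\le\sigma/\sqrt M+47\omega/M$.

(iii) With probability at least $1-\delta$,
$$|\widetilde\Pi f-\pi(f)|\le\sigma\sqrt{2\log(3/\delta)/M}+25\,\omega\log(3/\delta)/M .$$

To compare with (1), recall that the mixing rate in [1] is $\kappa_N=(2\omega-1)/(2\omega+N-2)$. By Bernoulli's inequality,
$$4^{-k_0/t_{\rm mix}}\ge\kappa_N^{k_0}\ge(1-0.5/\omega)^{(1-\upsilon)M}.$$
So (i) has a better exponent than any tuning of (1). In (ii), the leading MSE constant $4\kappa/\upsilon$ becomes the exact SNIS variance $\sigma^2\le\min(4\kappa,\omega)$. Since the error never exceeds $2$, (iii) implies the bound $9\sqrt{\omega\log(3/\delta)/M}$, so the factor $664\,\omega/\sqrt\upsilon$ becomes $9\sqrt\omega$.

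We turn to optimality. A *wrapper* is any real measurable function $T$ of the parent indices, the values $w_t(X_t^i)$ and $f(X_n^i)$, and an independent random seed. It may depend on $M$, $n$ and $\omega$, and it need not be an average.

**Theorem 5.** There is an absolute constant $C$ with the following property. Let $n\ge0$, $M\ge1$, $\omega\ge2$ and $B\ge1$. Let $T$ be a wrapper with $\|T\|_2\le B$ for all models satisfying A1 with this $\omega$ and all $\|f\|_\infty\le1$. Then, over the same class,
$$\sup|\mathbb E[T]-\pi(f)|\ge(9B\,\mathrm e^{12K})^{-C}.$$

Thus the factor $n+1$ in $K$ cannot be removed in general. For filters that forget their past, it suffices to trace the genealogy over a recent window.

**A2.** There are $\epsilon\in(0,1)$ and probability measures $\nu_t$ such that, for all $t\ge0$ and $x$,
$$\epsilon\nu_t\le\lambda_t(x,\cdot)\le\epsilon^{-1}\nu_t,\qquad \epsilon\|w_t\|_\infty\le\nu_t(w_t),$$
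where $\lambda_0(x,\cdot)$ means $\lambda_0$.

Let $\ell=\lceil\sqrt M\rceil$ and $m=\max\{0,\ell(\lfloor n/\ell\rfloor-1)\}$. Let $\widetilde\Pi^{\rm lag}f$ be the estimator (3) with families defined by the ancestors at time $m$. It can be run online with two arrays of ancestor labels.

**Theorem 6.** Assume A2. There are $c_\epsilon,C_\epsilon>0$, depending only on $\epsilon$, such that for all $n\ge0$, $M\ge2$ and $\|f\|_\infty\le1$,
$$
|\mathbb E[\widetilde\Pi^{\rm lag}f]-\pi(f)|\le C_\epsilon\mathrm e^{-c_\epsilon\sqrt M},\qquad\|\widetilde\Pi^{\rm lag}f-\Pi f\|_2\le C_\epsilon M^{-3/4}\sqrt{\log M}.
$$

**Computation:** The correction needs no further simulation and no further evaluation of $w_t$ or $f$. Suppose that $D$ families are nonempty. Their polynomials $P_j$ have degree $D-1$, so Gauss–Legendre quadrature gives all their $\rho_j$ exactly in $O(D^2)$ operations.

Alternatively, write $\prod_k(1-up_k)=\sum_kb_ku^k$. For a nonempty family,
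$$\rho_j=\sum_{k+l<D}b_k\,p_j^l\,\frac{\tau^{k+l+1}}{k+l+1}.$$
Fast polynomial multiplication and multipoint evaluation then need $O(D\log^2D)$ operations in exact arithmetic.

### 2.2 Elements of proofs

Replacing $w_t$ by $w_tZ_{t-1}/Z_t$ changes neither the algorithm nor $\pi$, $L$ or $Q_{s,t}$. We therefore assume that $Z_t=1$ for all $t$. Let $\mathcal F_t$ be the history of the run up to time $t$, with $\mathcal F_{-1}$ trivial. Put $L_{-1}=1$ and

$$
\Gamma_t^j(g)=\frac{L_{t-1}}M\sum_{i:E_t^i=j}(w_tg)(X_t^i),\qquad\Gamma_t=\sum_j\Gamma_t^j,\qquad L_t=\Gamma_t(1).
$$

Then $L=L_n$. The unnormalized family masses are $y_j=\Gamma_n^j(1)=Lp_j$.

**Products over distinct families:** For $t\ge1$, the pairs $(E_t^i,X_t^i)$ are i.i.d. given $\mathcal F_{t-1}$. By the resampling rule,

$$
L_{t-1}\,\mathbb E\big[\mathbf 1\{E_t^1=j\}(w_tg)(X_t^1)\mid\mathcal F_{t-1}\big]=\Gamma_{t-1}^j(\lambda_t(w_tg)). \tag{4}
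$$

The next lemma is the coalescence-free term of the expansions in [14]. Its case $q=2$ underlies the variance estimator of [12].

**Lemma 7.** For distinct $j_1,\dots,j_q$ and bounded $g_1,\dots,g_q$,
$$\mathbb E\prod_{k=1}^q\Gamma_n^{j_k}(g_k)=M^{-q}\theta_q^{\,n}\prod_{k=1}^q\pi(g_k).$$

*Proof.* Expand $\prod_k\Gamma_t^{j_k}(g_k)$ as a sum over $q$-tuples of particles. The families are distinct, so only the $M^q\theta_q$ tuples of distinct particles contribute. By (4), the conditional expectation given $\mathcal F_{t-1}$ is $\theta_q\prod_k\Gamma_{t-1}^{j_k}(\lambda_t(w_tg_k))$. Iterate down to time zero, where the variables $\Gamma_0^j(g)=(w_0g)(X_0^j)/M$ are independent across $j$. ∎

*Proof of Theorem 2.* After the substitution $u=Lx$, the random variable in the statement equals
$$\sum_j\Gamma_n^j(f)\int_0^s\prod_{k\ne j}(1-xy_k)\,\mathrm dx.$$
Its expansion has $q\binom Mq$ terms involving $q$ distinct families, each with coefficient $(-1)^{q-1}s^q/q$. Apply Lemma 7 and use $\binom MqM^{-q}=\theta_q/q!$. ∎

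**Bias of the GR-SNIS estimator:** We need to know that $L$ is rarely small and that a few families rarely carry much of the mass. Let $Y_r$ be the sum of the $r$ largest $y_j$. The following lemma is proved in Appendix B.

**Lemma 8.** Assume A1.

(a) $\mathbb E L_t^q\le\exp(q^2/(2K))$ for all $t\le n$ and real $q\ge0$.

(b) For integers $1\le r\le K/2$, both $\mathbb EY_r^{2r}$ and $\mathbb E(\sum_jy_j^2)^r$ are at most $(2\mathrm er/K)^r$.

(c) For $0\le g\le1$ and $0<x\le1/2$,
$$\mathbb P(\Gamma_n(g)\le\pi(g)-x)\le2\mathrm e^{-Kx^2/5},\qquad\mathbb P(L\ge1+x)\le\mathrm e^{-Kx^2/5}.$$
In particular, $\mathbb P(L\le1/2)\le2\mathrm e^{-K/20}$.

(d) $\mathbb P(v>60r/K)\le3\mathrm e^{-r}$ for all integers $r\ge1$.

*Proof of Theorem 3(i).* Take $a=\pi(f)$ in the definition of $F_j$, so that $|F_j|\le2p_j$. For $s>0$, put

$$
\Delta=\int_0^\tau\sum_jF_jP_j(u)\,\mathrm du,\qquad U=\int_0^{sL}\sum_jF_jP_j(u)\,\mathrm du,\qquad H=\prod_j(1+sy_j).
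$$

Theorem 1(i) gives $\Delta=\widetilde\Pi f-\pi(f)$ and $|\Delta|\le2$. Theorem 2, applied to $f-\pi(f)$, gives $\mathbb EU=0$.

If $sL\le\tau$, Theorem 1(ii) yields
$$|\Delta-U|\le2\int_{sL}^\infty\mathrm e^{1-0.74u}\,\mathrm du\le8\mathrm e^{-0.74sL}.$$
In every case,
$$|U|\le2\int_0^{sL}\sum_jp_j\prod_{k\ne j}(1+up_k)\,\mathrm du=2(H-1),$$
so $|\Delta-U|\le2H$. With $A=\{sL>\tau\}$, we obtain

$$
|\mathbb E\Delta|\le8\,\mathbb E\,\mathrm e^{-0.74sL}+2\,\mathbb E[H\mathbf 1_A]. \tag{5}
$$

Write $H=\sum_qs^qS_q$, where $S_q$ is the $q$th elementary symmetric polynomial in the $y_j$. For $q\le K$, the inequality $S_q\le L^q/q!$ and Lemma 8(a) give
$$\|S_q\|_2\le\mathrm e^{q^2/K}/q!\le\mathrm e^q/q!.$$
For $q>K$, Lemma 7 gives $\mathbb ES_q\le1/q!\le\mathrm e^{q-K}/q!$. Applying the Cauchy–Schwarz inequality to the terms with $q\le K$,

$$
\mathbb E[H\mathbf 1_A]\le\mathrm e^{\mathrm es}\big(\mathbb P(A)^{1/2}+\mathrm e^{-K}\big). \tag{6}
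$$

Now let $r=\lfloor K/1500\rfloor$. Suppose that $r\ge1$, and choose $s=r/10$. By Lemma 8(b) and Markov's inequality,
$$\mathbb P(Y_r>1/10)\le(200\mathrm er/K)^r\le(2\mathrm e/15)^r\le\mathrm e^{-r}.$$

Consider the event that $Y_r\le1/10$ and $L>1/2$. On it, fewer than $r$ families satisfy $sy_j>1$, since otherwise $Y_r>r/s=10$. Their total unnormalized mass is therefore at most $Y_r\le L/5$. By (2) with $u=sL$, we have $sL\le\tau$. Consequently,
$$\mathbb P(A)\le\mathrm e^{-r}+2\mathrm e^{-K/20}\le3\mathrm e^{-r}.$$

Inserting this in (5) and (6), and splitting the first term of (5) at $L=1/2$, gives

$$
|\mathbb E\Delta|\le8\mathrm e^{-0.037r}+16\mathrm e^{-K/20}+2\mathrm e^{0.28r}\big(\sqrt3\,\mathrm e^{-r/2}+\mathrm e^{-K}\big)\le30\,\mathrm e^{-0.037r}.
$$

The last bound also holds for $r=0$, because $|\Delta|\le2$. Since $r\ge K/1500-1$, this proves (i). ∎

The remaining proofs are in Appendix A.

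### 2.3 Related works

The closest construction is the uniform race [3], which ranks independent draws by their weight divided by a uniform variable. The same scores appear in priority sampling [19]. For $n=0$, replacing $\tau$ in (3) by $1/\max_jp_j$ gives the selection probabilities of that race, and so its Rao–Blackwellization in the sense of [18].

Exponentially small bias for independent proposals is therefore not new, and the constant in the exponent of [3] is better than that of Corollary 4(i). The main advance here is the treatment of dependent particles with no loss in asymptotic variance. After resampling, the masses $y_j$ no longer have a deterministic bound of order $1/K$. This is why we cut at a quantile and allow some factors of $P_j$ to become negative. The lower bound of [3] concerns selection rules with $n=0$, whereas Theorem 5 covers arbitrary wrappers and every $n$.

In the sequential setting, particle Gibbs with order $(n+1)\omega$ particles contracts at a constant rate per sweep [7, 8]. It can thus reach a bias exponent of order $K$, by spending a fixed fraction of the budget on successive burn-in sweeps. The extension of BR-SNIS to smoothing in [9] follows this route, at some cost in variance. Golowich et al. [10] place the particle filter inside a rejection loop that uses a known bound on the model. Coupled chains remove the bias entirely, using a random number of runs [16]. When transition densities are available, backward sampling can mix faster [17]. These methods are not wrappers of a single run, so Theorem 5 does not apply to them.

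Grouping particles by ancestor comes from variance estimation [11, 12], as does the use of a lag [13]. The moment bound in Appendix B follows the coalescent expansions of [14, 15], with an extra variable that counts repeated families. We know of no earlier single-run correction of a particle filter with exponentially small bias.

## 3 Examples

We give two analytical illustrations and report no numerical experiments.

**Product targets:** Let $\pi$ be the product of $n+1$ copies of a law proportional to $w\lambda$, and let $\omega_0=\|w\|_\infty/\lambda(w)>1$. With $M$ independent proposals from the product of the $\lambda$'s, the weight bound in [1, 3] is $\omega_0^{n+1}$. Their exponential factors are then close to one unless $M$ is exponential in $n$.

Drawing one coordinate at a time uses the same number of simulations, and gives $Q_{s,t}1(x)=w(x_s)/\lambda(w)\le\omega_0$. Theorem 3 bounds the bias by $C\exp(-cM/((n+1)\omega_0))$ for every function of the whole vector bounded by one.

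**Sampling a trajectory:** Under A2, Appendix A.5 shows that A1 holds with $\omega=\epsilon^{-4}$. Recording the past in the state does not change $Q_{s,t}1$, so Theorem 3 applies to path functionals. Select the trajectory of particle $i$ with probability $\rho_{E^i}W^i$. Its law is within $\delta$ of the path target in total variation once $M\ge C\epsilon^{-4}(n+1)\log(2/\delta)$. The $O(n/M)$ bound for the usual selection probabilities $W^i$ requires $M$ of order $n/\delta$.

## 4 Conclusion

Reweighting the ancestral families of a single run gives the best order of bias exponent available to a wrapper, with no first-order change in variance. This removes the burn-in trade-off from the main theorem of [1] and extends it to sequential importance sampling. Our proofs use multinomial resampling at every step. Other resampling schemes, sharp constants, and the optimality of the exponent $\sqrt M$ in Theorem 6 remain open.

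## A Proofs

### A.1 Proof of Theorem 1

Call family $k$ *heavy* if $\tau p_k>1$, and *light* otherwise. By (2), the heavy families have total mass $h\le1/5$.

*(ii).* Let $u\in[0,\tau]$. A light factor satisfies $0\le1-up_k\le\mathrm e^{-up_k}$. For the heavy factors we use $|1-x|\le\mathrm e^{0.3x}$ for $x\ge0$. This holds because the maximum of $(x-1)\mathrm e^{-0.3x}$ is $(10/3)\mathrm e^{-1.3}<1$. If $j$ is light, omitting its factor costs at most $\mathrm e^{up_j}\le\mathrm e$. Hence
$$|P_j(u)|\le\exp(1-u(1-h)+0.3uh)\le\mathrm e^{1-0.74u}.$$

*(i).* Let $P(u)=\prod_k(1-up_k)$. Then $-P'=\sum_jp_jP_j$, and $P(\tau)=0$ because $1/\tau$ is one of the masses. Thus $\sum_jp_j\rho_j=P(0)-P(\tau)=1$.

If no family is heavy, then $P_j\ge0$ on $[0,\tau]$ and $\rho_j\ge0$. Otherwise, every light mass is smaller than a heavy mass, and so is at most $1/5$. The light families other than $j$ then have total mass at least $3/5$.

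Let $G(u)$ be the product of their factors for $u\le\tau$, and let $G(u)=0$ for $u>\tau$. Since $(1-x)\mathrm e^x$ decreases on $[0,1]$, the function $\phi(u)=\mathrm e^{3u/5}G(u)$ is nonnegative and nonincreasing.

The product of the heavy factors of $P_j$ differs from $1$ by at most $\prod_{k\text{ heavy}}(1+up_k)-1\le\mathrm e^{u/5}-1$. Therefore
$$\rho_j\ge\int_0^\infty\phi\psi,\qquad\psi(u)=\mathrm e^{-3u/5}(2-\mathrm e^{u/5}).$$
The function $\psi$ is positive before $u_0=5\log2$ and negative after it, and its integral is $5/6$. So
$$\int_0^\infty\phi\psi=\int_0^\infty(\phi-\phi(u_0))\psi+\tfrac56\phi(u_0)\ge0 .$$

*(iii).* Let $\rho_*=\int_0^\tau P$. Since $P_j-P=up_jP_j$, part (ii) gives
$$|\rho_j-\rho_*|\le \mathrm e\,p_j/0.74^2\le5p_j.$$
Averaging with the weights $p_j$ and using (i) gives $|1-\rho_*|\le5v$. Again by (i),
$$\widetilde\Pi f-\Pi f=\sum_j(\rho_j-1)F_j=\sum_j(\rho_j-\rho_*)F_j+(\rho_*-1)(\Pi f-a).$$
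This proves the first inequality. The second follows with $a=0$. ∎

### A.2 Proof of Theorem 3(ii) and (iii)

By Lemma 8(d),
$$\mathbb Ev^2\le(60/K)^2\Big(1+3\sum_{r\ge1}(2r+1)\mathrm e^{-r}\Big)\le(180/K)^2.$$
Together with $|\widetilde\Pi f-\Pi f|\le10v$, this proves (ii).

For (iii), take $r=\lceil\log(6/\delta)\rceil$ in Lemma 8(d). With probability at least $1-\delta/2$,
$$|\widetilde\Pi f-\Pi f|\le\min(2,600r/K)\le(1200r/K)^{1/2}.$$

It remains to show that $|\Pi f-\pi(f)|\le4x$ with probability at least $1-\delta/2$, where $x=(5\log(10/\delta)/K)^{1/2}$. This is trivial if $x>1/2$. Otherwise let $g=(1+f)/2$. By Lemma 8(c), outside an event of probability $\delta/2$,
$$\Gamma_n(g)>\pi(g)-x,\qquad\Gamma_n(1-g)>\pi(1-g)-x,\qquad L<1+x.$$
Then $\Pi g=\Gamma_n(g)/L\ge(\pi(g)-x)/(1+x)\ge\pi(g)-2x$. The same holds for $1-g$, so $|\Pi g-\pi(g)|\le2x$. ∎

### A.3 Proof of Corollary 4

Recall that $\lambda(w)=1$ after normalization.

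*(i).* Take $s=M/\omega$ in (5). Then $sy_j=w(X_0^j)/\omega\le1$ for all $j$, so $A$ is empty by (2). Convexity gives $\mathrm e^{-0.74x}\le1-0.52x$ on $[0,1]$. By independence, $\mathbb E\,\mathrm e^{-0.74sL}\le(1-0.52/\omega)^M$.

*(ii).* Put $d=\omega/M$, which we may assume is at most $1$. Let $\bar f=f-\pi(f)$ and $G=\Gamma_0(\bar f)$. The variable $G$ is an average of centered i.i.d. terms bounded by $2\omega$, with variance $\sigma^2\le\omega$. Similarly, $L-1$ is an average of centered i.i.d. terms bounded by $\omega$, with variance at most $\omega$. Expanding fourth powers gives
$$\mathbb EG^4\le3d^2+4d^3\le7d^2,\qquad\mathbb E(L-1)^4\le3d^2+d^3\le4d^2.$$

We have $v\le\max_jp_j\le\min(1,d/L)$. The identity $1=L(2-L)+(1-L)^2$ now gives
$$v\le2d+(1-L)^2,\qquad\Pi\bar f=G+G(1-L)+(1-L)^2\,\Pi\bar f.$$
Thus $\|v\|_2\le4d$ and $\|\Pi\bar f\|_2\le\sigma/\sqrt M+(28^{1/4}+4)d$. Adding $10\|v\|_2$ proves (ii).

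*(iii).* Let $x=\log(3/\delta)>1$ and $\eta=\sqrt{2dx}$. The claim is trivial if $25dx\ge2$, so assume that $\eta<0.4$. Put $b=\sigma\sqrt{2x/M}\le\eta$.

Bernstein's inequality gives $|G|\le b+2dx/3$ with probability at least $1-2\mathrm e^{-x}$. Chernoff's bound, with $\mathrm e^{-u}\le1-u+u^2/2$ for $u\ge0$ and $\lambda(w^2)\le\omega$, gives $L\ge1-\eta$ with probability at least $1-\mathrm e^{-x}$. On both events,
$$|\widetilde\Pi\bar f|\le\frac{|G|+10d}{L}\le b+\frac{\eta^2+2dx/3+10d}{1-\eta}\le b+25dx.\qquad∎$$

### A.4 Proof of Theorem 5

*The models.* Use the state space $\{0,1\}$, with $\lambda_0=\mathrm{Bernoulli}(p)$ and $\lambda_t(x,\cdot)=\delta_x$ for $t\ge1$. Let $w_t=1$ for $t<n$, $w_n(1)=1$ and $w_n(0)=\eta\in(0,1)$. The wrapper sees these weights without normalization. Take $f^\pm(x)=\pm x$.

Put $p_0=1/\omega\le1/2$. For $p\in[p_0,2p_0]$ we have $Z_n\ge p_0$. Hence A1 holds, and $1-\eta\omega\le\pi(\{1\})\le1$.

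The parent indices are i.i.d. uniform and independent of the initial states. Let $D$ be the number of initial particles with descendants at time $n$, and let $b_1,\dots,b_D$ be their states. The outputs $T^\pm$ for $f^\pm$ are functions of the parent indices, the seed and these $D$ bits. They coincide when all the bits vanish.

*The number of surviving families.* We claim that, for $x\ge0$,

$$
\mathbb ED\le1+\frac{3M}{n+1},\qquad\mathbb E(1+x)^D\le\mathrm e^{x\mathbb ED}. \tag{7}
$$

Let $D_k$ count the ancestors of the final population $k$ generations back, so that $D_0=M$ and $D_n=D$. By Bonferroni's inequality and $d\le M$,
$$\mathbb E[D_{k+1}\mid D_k=d]=M\big(1-(1-1/M)^d\big)\le d-\frac{\binom d2}{M}+\frac{\binom d3}{M^2}\le d-\frac{d(d-1)}{3M}.$$
By Jensen's inequality, $a_k=\mathbb ED_k-1$ satisfies $a_{k+1}\le a_k-a_k^2/(3M)$. So $1/a_k$ increases by at least $1/(3M)$ per step as long as $a_k>0$. This gives $a_n\le3M/(n+3)$.

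For the second bound, let $m_t^j$ be the number of particles in family $j$ at time $t$. Given $m_{t-1}$, the vector $m_t$ is multinomial, and hence negatively associated [20]. In particular, for every nonnegative nondecreasing $\phi$,
$$\mathbb E\Big[\prod_j\phi(m_t^j)\,\Big|\,m_{t-1}\Big]\le\prod_j(\mathsf B\phi)(m_{t-1}^j),\qquad \mathsf B\phi(k)=\mathbb E\,\phi(\mathrm{Bin}(M,k/M)).$$
The function $\mathsf B\phi$ is again nonnegative and nondecreasing. Iterating from $\phi(k)=1+x\mathbf 1\{k>0\}$ gives
$$\mathbb E(1+x)^D\le(\mathsf B^n\phi(1))^M=(1+x\,\mathbb ED/M)^M.$$
This proves (7).

*Analytic continuation.* For $z\in\mathbb C$, define the polynomial
$$G(z)=\mathbb E_{p_0}\Big[\frac{T^+-T^-}2\,\Lambda_z\Big],\qquad\Lambda_z=\prod_{k=1}^D\Big(b_k\frac z{p_0}+(1-b_k)\frac{1-z}{1-p_0}\Big).$$
We have $G(0)=0$, and $G(p)=\mathbb E_p[T^+-T^-]/2$ for $p\in[0,1]$. If $b$ is the supremum in the theorem, then $|1-G|\le b+\eta\omega$ on $[p_0,2p_0]$.

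For $|z-p_0|\le2p_0$,
$$\mathbb E_{p_0}[|\Lambda_z|^2\mid D]=\Big(1+\frac{|z-p_0|^2}{p_0(1-p_0)}\Big)^D\le(1+8/\omega)^D.$$
The Cauchy–Schwarz inequality and (7) give $|G(z)|\le B\mathrm e^{2+12K}$ on this disc.

Thus $F(\zeta)=1-G(p_0(1+\zeta))$ satisfies
$$F(-1)=1,\qquad|F|\le b+\eta\omega\ \text{ on }[0,1],\qquad|F|\le9B\mathrm e^{12K}\ \text{ on }\{|\zeta|\le2\}.$$
Let $\vartheta\in(0,1)$ be the harmonic measure of $[0,1]$, seen from $-1$, in the domain $\{|\zeta|<2\}\setminus[0,1]$. It is an absolute constant. The two-constants theorem [21, Section 4.3], which is the maximum principle for $\log|F|$, gives
$$1\le(b+\eta\omega)^\vartheta(9B\mathrm e^{12K})^{1-\vartheta}.$$
Letting $\eta\to0$ proves the theorem with $C=(1-\vartheta)/\vartheta$. ∎

### A.5 Proof of Theorem 6

We have $n-m<2\ell$, and either $m=0$ or $n-m\ge\ell$. Condition on $\mathcal F_{m-1}$. The particles at times $m,\dots,n$ then form a particle filter with some initial law $\mu$. This law is $\lambda_0$ if $m=0$, and a mixture of the laws $\lambda_m(x,\cdot)$ otherwise. Let $\pi^\mu$ be the target of this conditional model. Below, $Q$, $\Gamma$, $L$ and $K$ refer to it, and all bounds are uniform in $\mu$.

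*Verification of A1.* Let $h_{s,t}(x)=\mathbb E[\prod_{r=s}^tw_r(\xi_r)\mid\xi_s=x]$. Then $Q_{s,t}1=h_{s,t}/\mu_s(h_{s,t})$, where $\mu_s$ is the predictive law at time $s$. By A2, $\mu_s\ge\epsilon\nu_s$.

For $s<t$, the function $h_{s,t}$ lies between $\epsilon$ and $\epsilon^{-1}$ times $w_s\,\nu_{s+1}(h_{s+1,t})$. Also $h_{s,s}=w_s$. In both cases,
$$Q_{s,t}1\le\epsilon^{-3}\|w_s\|_\infty/\nu_s(w_s)\le\epsilon^{-4}.$$
Hence $K\ge\epsilon^4M/(2\ell)\ge\epsilon^4\sqrt M/4$.

*Bias.* Define Markov kernels $R_r(x,\mathrm dx')\propto\lambda_r(x,\mathrm dx')h_{r,n}(x')$, and put $f_t=R_{t+1}\cdots R_nf$. Then $Q_{t,n}f=f_t\,Q_{t,n}1$. By A2, each $R_r(x,\cdot)$ dominates $\epsilon^2$ times a probability measure that does not depend on $x$. So $f_t$ has oscillation at most $2\alpha^{n-t}$, where $\alpha=1-\epsilon^2$.

For $m\le t\le n$, both $\pi(f)$ and $\pi^\mu(f)$ are integrals of $f_t$ against probability measures. With $\bar f=f-\pi^\mu(f)$, it follows that

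$$
|\pi^\mu(f)-\pi(f)|\le2\alpha^\ell,\qquad\|Q_{t,n}\bar f\|_\infty\le2\epsilon^{-4}\alpha^{n-t}. \tag{8}
$$

The first difference is zero when $m=0$. Theorem 3(i), applied conditionally, now bounds the bias by $C\mathrm e^{-cK}+2\alpha^\ell$. This proves the first claim.

*Distance to $\Pi f$.* By enlarging $C_\epsilon$, we may assume that $K\ge1$. The martingale $\mathbb E[\Gamma_n(\bar f)\mid\mathcal F_t]=L_{t-1}M^{-1}\sum_iQ_{t,n}\bar f(X_t^i)$ has mean zero. Summing the variances of its increments and using Lemma 8(a) and (8),
$$\mathbb E\,\Gamma_n(\bar f)^2\le\frac1M\sum_{t=m}^n\mathbb E[L_{t-1}^2]\,\|Q_{t,n}\bar f\|_\infty^2\le\frac{C_\epsilon}M.$$
By Lemma 7 with $q=2$, the variables $\Gamma_n^j(\bar f)$ are orthogonal. So the same bound holds for $\mathbb E\sum_j\Gamma_n^j(\bar f)^2$.

Let $v_0=60\lceil2\log M\rceil/K$. By Lemma 8, the event $\{L>1/2,\ v\le v_0\}$ fails with probability at most $3M^{-2}+2\mathrm e^{-K/20}$. On this event, apply Theorem 1(iii) with $a=\pi^\mu(f)$. The Cauchy–Schwarz inequality and $v\le\sqrt v$ give
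$$|\widetilde\Pi^{\rm lag}f-\Pi f|\le10\sqrt{v_0}\,\Big[\Big(\sum_j\Gamma_n^j(\bar f)^2\Big)^{1/2}+|\Gamma_n(\bar f)|\Big].$$
Off this event the difference is at most $2$. Its $L^2$ norm is therefore at most $C_\epsilon(\sqrt{v_0/M}+1/M)$, which proves the second claim. ∎

## B Moments and high-probability bounds for family masses

Let $\mathcal H_t=\{1\}\cup\{\lambda_{t+1}Q_{t+1,r}1:t<r\le n\}$. If $g\in\mathcal H_t$, then $w_tg=Q_{t,r}1$ for some $r\ge t$. Under A1, it follows that

$$
w_tg\le\omega,\qquad\lambda_t(w_tg)\in\mathcal H_{t-1}\ \text{ if }t\ge1,\qquad\lambda_0(w_0g)=1\ \text{ if }t=0. \tag{9}
$$

**Lemma 9.** Assume A1. Let $0\le t\le n$, $z\ge1$, $q\in\mathbb N$, $J\subseteq[q]$ and $g_1,\dots,g_q\in\mathcal H_t$. Then
$$
\mathbb E\sum_{j_1,\dots,j_q}z^{|J|-\#\{j_k:\,k\in J\}}\prod_{k=1}^q\Gamma_t^{j_k}(g_k)\le\exp\Big(\frac{zq(q-1)}{2K}\Big).
$$

*Proof.* Let
$$\beta=M^{-q}\sum_{i\in[M]^q}(z\omega)^{q-\#\{i_1,\dots,i_q\}}.$$
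When the indices are drawn uniformly one at a time, the $(l+1)$th repeats an earlier one with conditional probability at most $l/M$. Hence
$$\beta\le\prod_{l<q}(1+lz\omega/M)\le\exp(z\omega q(q-1)/(2M)).$$
Since $\beta\ge1$, it suffices to bound the expectation by $\beta^{t+1}$. We do so by induction on $t$, simultaneously for all $J$ and all $g_k$.

The random sum in the statement equals
$$M^{-q}\sum_{i\in[M]^q}L_{t-1}^q\,z^{|J|-\#\{E_t^{i_k}:\,k\in J\}}\prod_k(w_tg_k)(X_t^{i_k}).$$
Fix a tuple $i$, and partition $[q]$ into blocks according to the value of $i_k$. Choose one representative in each block, taking it in $J$ whenever the block meets $J$. Let $I$ be the set of representatives and $J'=J\cap I$. Then
$$\{E_t^{i_k}:k\in J\}=\{E_t^{i_k}:k\in J'\},\qquad |J|-|J'|\le q-|I|.$$
Bound each factor with $k\notin I$ by $\omega$, using (9). The term indexed by $i$ is then at most
$$(z\omega)^{q-|I|}\,L_{t-1}^q\,z^{|J'|-\#\{E_t^{i_k}:\,k\in J'\}}\prod_{k\in I}(w_tg_k)(X_t^{i_k}).$$

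If $t=0$, the particles indexed by $I$ are independent and belong to distinct families. By (9), this expression has expectation $(z\omega)^{q-|I|}$. Averaging over $i$ gives $\beta$.

If $t\ge1$, those particles are independent given $\mathcal F_{t-1}$. By (4), the conditional expectation is
$$(z\omega)^{q-|I|}\,L_{t-1}^{q-|I|}\sum_{(j_k)_{k\in I}}z^{|J'|-\#\{j_k:\,k\in J'\}}\prod_{k\in I}\Gamma_{t-1}^{j_k}(\lambda_t(w_tg_k)).$$
Write each factor $L_{t-1}$ as $\sum_j\Gamma_{t-1}^j(1)$. By (9), the result is $(z\omega)^{q-|I|}$ times a sum of the form in the statement, at time $t-1$ and with the set $J'$. Its expectation is at most $(z\omega)^{q-|I|}\beta^t$. Averaging over $i$ gives $\beta^{t+1}$. ∎

*Proof of Lemma 8.*

*(a).* Lemma 9 with $z=1$ gives $\mathbb E\,\Gamma_t(g)^q\le\exp(q(q-1)/(2K))$ for $g\in\mathcal H_t$ and integers $q\ge0$. Moments are log-convex in $q$, and the linear interpolation of $q(q-1)$ between integers is at most $q^2$. Therefore

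$$
\mathbb E\,\Gamma_t(g)^q\le\exp(q^2/(2K))\qquad\text{for all real }q\ge0\text{ and }g\in\mathcal H_t. \tag{10}
$$

Take $g=1$.

*(b).* Let $\Sigma_r$ be the sum of $y_{j_1}\cdots y_{j_{2r}}$ over the tuples with at most $r$ distinct entries. Expanding the powers shows that $Y_r^{2r}\le\Sigma_r$ and $(\sum_jy_j^2)^r\le\Sigma_r$. Apply Lemma 9 with $t=n$, $q=2r$, $J=[q]$ and $z=K/(2r)\ge1$. This gives $z^r\,\mathbb E\Sigma_r\le\mathrm e^r$, which is the claim.

*(c).* Markov's inequality and (a), with $q=K\log(1+x)$, give
$$\mathbb P(L\ge1+x)\le\exp(-K\log^2(1+x)/2).$$
This suffices for the upper tail, since $\log(1+x)\ge0.8x$ on $[0,1/2]$.

The lower-tail bound exceeds $1$ when $K<6$, so assume that $K\ge6$. Define
$$N_t=\mathbb E[\Gamma_n(g)\mid\mathcal F_t],\qquad \bar N_t=\mathbb E[L\mid\mathcal F_t]\ge N_t,\qquad V=\frac1{n+1}\sum_{t=0}^nL_{t-1}\bar N_{t-1}.$$
By (4), $N_t=L_{t-1}M^{-1}\sum_iQ_{t,n}g(X_t^i)$. Given $\mathcal F_{t-1}$, this is a sum of independent variables in $[0,\omega L_{t-1}/M]$ with total mean $N_{t-1}$. Their second moments sum to at most $\omega L_{t-1}\bar N_{t-1}/M$. Using $\mathrm e^{-u}\le1-u+u^2/2$ for $u\ge0$, we get for $a\ge0$
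$$\mathbb E\big[\mathrm e^{-a(N_t-N_{t-1})}\mid\mathcal F_{t-1}\big]\le\exp\big(a^2\omega L_{t-1}\bar N_{t-1}/(2M)\big).$$
Iterating gives
$$\mathbb E\exp\big(-a(\Gamma_n(g)-\pi(g))-a^2V/(2K)\big)\le1.$$
With $a=Kx/2$, it follows that
$$\mathbb P(\Gamma_n(g)\le\pi(g)-x,\ V\le2)\le\mathrm e^{-Kx^2/4}.$$

It remains to bound $\mathbb P(V>2)$. For $0\le t<n$ we have $\bar N_t=\Gamma_t(\lambda_{t+1}Q_{t+1,n}1)$, and $L_{-1}=\bar N_{-1}=1$. Jensen's inequality, the Cauchy–Schwarz inequality and (10) give $\mathbb EV^q\le\exp(2q^2/K)$ for $q\ge1$. Taking $q=K(\log2)/4\ge1$,
$$\mathbb P(V>2)\le\exp(-K(\log2)^2/8)\le\mathrm e^{-K/20}\le\mathrm e^{-Kx^2/5}.$$
Adding the two probabilities proves (c).

*(d).* Since $v\le1$, we may assume that $r<K/60$. If $v>60r/K$ and $L>1/2$, then $\sum_jy_j^2=L^2v>15r/K$. By (b) and (c),
$$\mathbb P(v>60r/K)\le(2\mathrm e/15)^r+2\mathrm e^{-K/20}\le3\mathrm e^{-r}.\qquad∎$$
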